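\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{{\cal H}}
\newcommand{\FF}{{\cal F}}

\title{Exact Path Reweighting and Quadratic Entropy Growth for the BAOAB Method in a Periodic Box}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article concerns the law of the sequence of positions generated by the BAOAB method for Langevin dynamics and by its high friction limit. In phase space the support of this method's path law depends on the potential, which obstructs path reweighting. We show that the positions nevertheless have exact weights, given by a one-line recursion. The relative entropy after $n$ steps, however, grows like $n^2$ instead of $n$. In a periodic box this holds for any two distinct Lipschitz forces of mean zero, at every stepsize and every positive friction. For smooth potentials, small steps and polynomially long times we compute the linear and quadratic terms explicitly. Under a linear stability condition, omitting one position from each block of steps restores linear growth, with weights that are exact for the remaining data. Finally, a periodic force can be recovered unusually quickly from a complete, exact record of the positions. The rate is $n^{-1}$ in linear parametric families. For forces of H\"older smoothness $s\ge1$ in $N$ dimensions the minimax $L^1$ rate is $n^{-s/(s+N)}$, whereas Euler-Maruyama data allow no better than $n^{-s/(2s+N)}$.
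\end{abstract}

\par\noindent{\bf keywords:} molecular dynamics; Langevin dynamics; coloured noise; path reweighting; relative entropy; drift estimation.

\section{Introduction}

Consider a molecular system with $N$ degrees of freedom, potential energy $U$ and force $F=-\nabla U$, held at inverse temperature $\beta$. A widely used integrator for its Langevin dynamics is the BAOAB method of Leimkuhler and Matthews \cite{LM}. At infinite friction it reduces to
\begin{equation}\label{LMeq}
x_{k+1}=x_k+hF(x_k)+\sqrt{\frac{h}{2\beta}}\,(R_k+R_{k+1}),
\end{equation}
where the $R_k$ are independent standard normal vectors. The accuracy of these schemes for stationary averages is well understood \cite{LM,LMT,Vi,LMS}.

The coloured noise in Eq.~\ref{LMeq} has a second property: its alternating sums telescope. We ask what this does to the law of the whole trajectory. How far apart are the laws of $(x_1,\ldots,x_n)$ for two forces $F$ and $F+g$? For the stochastic differential equation, and for the Euler-Maruyama method, the relative entropy grows linearly in time. Its growth governs both the cost of reweighting a simulation from one potential to another and the accuracy with which the force can be inferred from data.

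Our starting point is that the likelihood ratio for BAOAB, at any positive friction, is
\begin{equation}\label{weight}
W_n=\exp\sum_{k=1}^n\Big(\kappa\,u_k\cdot R_k-\frac{\kappa^2}{2}|u_k|^2\Big),\qquad
u_0=g(x_0),\quad u_{k+1}=2g(x_k)-u_k,
\end{equation}
with an explicit constant $\kappa$. The recursion for $u_k$ is only neutrally stable. We prove that in a periodic box every nonzero Lipschitz perturbation $g$ of mean zero excites it, so that the relative entropy $\HH_n$ is of exact order $n^2$. Thus the relative entropy rate between two distinct forces is infinite, however small the stepsize. For smooth data, fixed finite friction $\gamma$, small stepsize $\delta$ and large times $t=n\delta$ bounded by a power of $1/\delta$, we find
\[
\HH_n\sim\frac{\beta t}{4\gamma}\langle|g|^2\rangle+\frac{\delta^4t^2}{64\beta}\langle|g''|^2\rangle,
\]
where $\langle\cdot\rangle$ is the canonical average. The first term is Girsanov's. The second overtakes it at times of order $\delta^{-4}$. For Eq.~\ref{LMeq} this happens already at times of order $h^{-1}$.

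The quadratic term depends on having every position. Under a linear stability condition, we remove it by discarding one position per block of steps, and the weights remain exact for the remaining data. If all positions are kept, the same term makes the force unusually easy to estimate. For a class of forces with metric entropy of order $\varepsilon^{-\alpha}$, the minimax $L^1$ error solves $n\varepsilon=\varepsilon^{-\alpha}$, in place of the classical $n\varepsilon^2=\varepsilon^{-\alpha}$. These estimation results concern exact output of the integrator at a fixed stepsize, and their constants are not optimized.

The closest work on reweighting is that of Kieninger, Ghysbrecht and Keller \cite{KGK}. They derived weights for several splitting methods, and found that the set of phase points reachable in one BAOAB step depends on the potential, so that absolute continuity fails. Recent applications use other splittings, for example OBABO in \cite{Mo}. Eq.~\ref{weight} is consistent with their finding, since it matches the positions and lets the momenta differ by a computable amount. In time series analysis it is known that a zero in the error spectrum can accelerate estimation with deterministic regressors \cite{Ad,CDS}, including nonparametric regression on a fixed design \cite{FB}. The rate $n^{-1}$ is also familiar from cointegration \cite{St}. Our problem differs in that (i) the regressors are generated by the same noise, so that nondegeneracy has to be proved from the nonlinear dynamics, and (ii) a single spectral zero accelerates the estimation of every mean-zero component of the force. We know of no earlier treatment of the growth of $\HH_n$ for these methods.

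Section 2 sets out the method and its ergodic properties. Section 3 derives the weights and the growth of the relative entropy. Section 4 treats trajectories with omitted positions, and Section 5 the recovery of the force.

\section{Background}

We take unit masses and the periodic box $\T^N=\R^N/\mathbb{Z}^N$. Let $\FF_B$ be the set of fields $F:\T^N\to\R^N$ with $\int F\,{\rm d}x=0$ whose supremum norm and Lipschitz constant are at most $B$. The force of any $C^2$ periodic potential belongs to some $\FF_B$. Positions are recorded unwrapped, in $\R^N$, and the initial point $(x_0,p_0)$ is fixed. We write $\PP_n^F$ for the law of $(x_1,\ldots,x_n)$, and $\|\cdot\|_q$ for the norm of $L^q(\T^N)$.

Except where we let $\delta\to0$, the positive constants $C$ and $\eta$ may depend on $N,B,\beta,\gamma,\delta,p_0$, but not on $F\in\FF_B$ or on the number of steps.

\subsection{The timestepping method}

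For $\delta>0$ and $\gamma\in(0,\infty]$, put
\[
c=e^{-\gamma\delta},\qquad \sigma=\sqrt{(1-c^2)/\beta},\qquad \kappa=\frac{(1+c)\delta}{2\sigma},\qquad G(x)=2x+\frac{\delta^2}{2}F(x).
\]
The BAOAB method is listed in the Appendix. It is convenient to follow the state $z_k=(y_k,v_k)$ just after the Ornstein-Uhlenbeck step (compare \cite{Vi}). Then
\begin{gather}
x_k=y_k+\tfrac{\delta}{2}v_k,\qquad p_k=v_k+\tfrac{\delta}{2}F(x_k),\label{xp}\\
y_{k+1}=G(x_k)-y_k,\qquad v_{k+1}=c\,(v_k+\delta F(x_k))+\sigma R_{k+1},\label{chain}
\end{gather}
where Eq.~\ref{xp} also defines $z_0$. Eliminating the momenta gives
\begin{equation}\label{ma}
\begin{aligned}
e_0&:=\frac{2}{\sigma\delta}(x_1-x_0)-\frac{1+c}{\sigma}p_0=\kappa F(x_0)+R_1,\\
e_k&:=\frac{2}{\sigma\delta}\big(x_{k+1}-(1+c)x_k+cx_{k-1}\big)=2\kappa F(x_k)+R_k+R_{k+1},\qquad k\ge1.
\end{aligned}
\end{equation}
Position recursions of this form are well known; see for example \cite{GJF}. The limit method is the case $c=0$, $h=\delta^2/2$. We always start it by the first line of Eq.~\ref{ma}.

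\subsection{Ergodicity}

With $y$ taken modulo $\mathbb{Z}^N$, the sequence $z_k$ is a Markov chain on $\T^N\times\R^N$. Denote its kernel by $P$. Iterating Eq.~\ref{chain} and using $c\delta/(1-c)\le1/\gamma$, we have for $q\ge1$
\begin{equation}\label{mom}
(\E|v_k|^q)^{1/q}\le|v_0|+B/\gamma+C_q,
\end{equation}
where $C_q$ depends only on $q,N,\beta$.

The map $G$ is onto, by Brouwer's theorem applied to $x\mapsto w/2-\delta^2F(x)/4$. It descends to the torus with Lipschitz constant at most $\Lambda=2+\delta^2B/2$. Hence $|E|\le\Lambda^N|G^{-1}E|$ for Borel sets $E\subset\T^N$. This means that the uniform measure ${\rm Leb}$ has a density $\varrho\le\Lambda^N$ with respect to its image under $G$. The probability measure $\nu=(\varrho\circ G)\,{\rm Leb}$ therefore satisfies $\nu\le\Lambda^N{\rm Leb}$, and $G(x)$ is uniform when $x$ has law $\nu$.

Let ${\cal C}=[0,2/\delta)^N$. Given $z_k$, the point $y_{k+1}$ is determined, and $v\mapsto y_{k+1}+\delta v/2$ maps ${\cal C}$ bijectively onto the torus. For $\mu\in\{{\rm Leb},\nu\}$, let $P_\mu$ be the kernel which draws $x_{k+1}$ from $\mu$ and takes $v_{k+1}\in{\cal C}$ accordingly. Gaussian densities with bounded means and fixed covariance are bounded below on ${\cal C}$. So for each $V$ there is $\eta_V>0$ such that
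\begin{equation}\label{minor}
P(z,\cdot)\ge\eta_VP_\mu(z,\cdot)\qquad\text{for }|v|\le V.
\end{equation}
We always take $V\ge\sup_{\cal C}|v|$, so that this bound can be iterated.

In particular $P^2$ dominates on $\{|v|\le V\}$ a multiple of $P_\nu P_{\rm Leb}(z,\cdot)$, which is the uniform law on $\T^N\times{\cal C}$. Also $P^2|v|\le c^2|v|+C$. Harris' theorem \cite{HM} states that such a drift inequality, with such a minorization on a large enough sublevel set, implies geometric convergence to a unique invariant law $\pi$, with constants depending only on these two bounds. Thus, for some $\rho<1$,
\begin{equation}\label{mix}
|P^k\varphi(z)-\pi\varphi|\le C\rho^k(1+|v|)\,\|\varphi\|_\infty .
\end{equation}

We shall also need to know that an alternating sum cannot be predicted from the states at its two ends.

\begin{lemma}\label{four}
Let $F\in\FF_B$ and $|v_0|\le V$. Let $f:\T^N\to\R$ be bounded with mean zero, and put $\xi=\sum_{j=1}^4(-1)^jf(x_j)$. Then, for every measurable function $a$ and for $q=1,2$,
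\[
\E|\xi-a(z_4)|^q\ge\tfrac14\eta_V^4\,\|f\|_q^q .
\]
\end{lemma}

\begin{proof}
By Eq.~\ref{minor} we may, at the cost of a factor $\eta_V^4$, generate the four steps by $P_\nu,P_{\rm Leb},P_\nu,P_{\rm Leb}$. Then $x_1,\ldots,x_4$ are independent on the torus, $z_4$ is a function of $(x_4,y_4)$, and
\[
y_4=G(x_3)-G(x_2)+G(x_1)-y_1
\]
with $y_1$ deterministic. Since $G(x_3)$ is uniform, $y_4$ is independent of $(x_1,x_2,x_4)$. Since $G(x_1)$ is uniform, it is also independent of $(x_2,x_3,x_4)$. Hence
\[
\E[\xi\mid x_2,x_4,y_4]=f(x_2)+f(x_4)-2\nu(f),
\]
and $x_2$ is uniform and independent of $(x_4,y_4)$. Jensen's inequality gives the lower bound $\inf_b\|f-b\|_q^q$. This is at least $2^{-q}\|f\|_q^q$, because $|b|=|\int(f-b)|\le\|f-b\|_q$.
\end{proof}

\section{The Likelihood of a Trajectory}

We compare the forces $F$ and $\tilde F=F+g$. Tildes refer to the second force, and $\E$ is expectation under the first. Write $\HH_n={\rm KL}(\PP_n^F\|\PP_n^{\tilde F})$.

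\subsection{Calculation of the weights}

Eq.~\ref{ma} can be solved successively for $R_1,\ldots,R_n$. Each $R_k$ equals $2x_k/(\sigma\delta)$ plus a function of the earlier positions. The density of $\PP_n^F$ is therefore $\exp(-\frac12\sum|R_k|^2)$ times a constant independent of $F$.

Subtracting the two versions of Eq.~\ref{ma} shows that the force $\tilde F$ produces the same positions from the noise $\tilde R_k=R_k-\kappa u_k$, with $u_k$ as in Eq.~\ref{weight}. Induction in Eq.~\ref{chain} gives
\begin{equation}\label{shadow}
\tilde y_k=y_k+\tfrac{\delta^2}{4}u_k,\qquad\text{and so}\qquad \tilde p_k=p_k+\tfrac{\delta}{2}\big(g(x_k)-u_k\big).
\end{equation}
Since $u_k$ is determined before $R_k$ is drawn, we obtain the following. Periodicity has not been used.

\begin{theorem}\label{thmW}
For any measurable forces on $\R^N$, any $\delta>0$ and any $\gamma\in(0,\infty]$, we have ${\rm d}\PP_n^{\tilde F}/{\rm d}\PP_n^F=W_n$. For every bounded function $\varphi$ of the phase space path,
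\[
\tilde\E\,\varphi\big((x_k,p_k)_{k\le n}\big)=\E\big[W_n\,\varphi\big((x_k,\tilde p_k)_{k\le n}\big)\big].
\]
If $g$ is bounded, then $\HH_n=\frac{\kappa^2}{2}\sum_{k=1}^n\E|u_k|^2$.
\end{theorem}

\subsection{Growth of the relative entropy}

Now let $F,\tilde F\in\FF_B$. We use the standard martingale approximation \cite{GL}, with $I+P$ in the place of $I-P$. Put $\phi(y,v)=g(y+\delta v/2)$. For any function $\Psi$ of polynomial growth, define
\[
r=\phi-\Psi-P\Psi,\qquad D_k=\Psi(z_k)-P\Psi(z_{k-1}),\qquad A_k=2\sum_{j=1}^k(-1)^jD_j .
\]
Then $A_k$ is a martingale, and
\begin{equation}\label{decomp}
u_{k+1}=2P\Psi(z_k)+(-1)^k\Big[g(x_0)-2P\Psi(z_0)+A_k+2\sum_{j=1}^k(-1)^jr(z_j)\Big].
\end{equation}
Indeed, both sides agree at $k=0$, and the right sides for $k$ and $k-1$ add up to $2\phi(z_k)=2g(x_k)$.

By Eq.~\ref{mix} we may choose
\[
\Psi=\tfrac12\pi\phi+\sum_{j\ge0}(-1)^j(P^j\phi-\pi\phi),
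\]
for which $r=0$ and $|\Psi|\le C\|g\|_\infty(1+|v|)$. Eqs.~\ref{mom} and \ref{mix} give
\[
\E|D_k|^2\to S(g):=\pi\big(P|\Psi|^2-|P\Psi|^2\big).
\]
Thus $\E|u_k|^2/k\to4S(g)$, and $\E|u_k|^2\le Ck\|g\|_\infty^2$. Since $2g(x_j)=u_j+u_{j+1}$, Eq.~\ref{decomp} also yields
\begin{equation}\label{altsum}
\E\Big|\sum_{j=k+1}^{k+\ell}(-1)^jg(x_j)\Big|^2\le C\ell\,\|g\|_\infty^2,\qquad k\ge0,\ \ell\ge1.
\end{equation}

It remains to show that $S(g)$ cannot vanish. Write
\[
u_{4m+1}=g(x_0)+2\sum_{i=0}^{m-1}\xi_i,\qquad \xi_i=\sum_{j=1}^4(-1)^jg(x_{4i+j}).
\]
Given ${\cal G}=\sigma(z_4,z_8,\ldots,z_{4m})$, the $\xi_i$ are independent, and the law of $\xi_i$ depends only on $(z_{4i},z_{4i+4})$. By Eq.~\ref{mom} we can choose $V$ with $\PP(|v_k|\le V)\ge\frac12$ for all $k$. Applying Lemma~\ref{four} to each component, conditionally on $z_{4i}$, we find
\[
\E|u_{4m+1}|^2\ge4\sum_{i=0}^{m-1}\E\big|\xi_i-\E[\xi_i\mid{\cal G}]\big|^2\ge\tfrac12m\,\eta_V^4\|g\|_2^2 .
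\]
Letting $m\to\infty$ and using Theorem~\ref{thmW} proves our main result.

\begin{theorem}\label{thmQ}
Let $F,F+g\in\FF_B$, $\delta>0$ and $\gamma\in(0,\infty]$. Then $\HH_n\le Cn^2\|g\|_\infty^2$, and
\[
\lim_{n\to\infty}\frac{\HH_n}{n^2}=\kappa^2S(g),\qquad S(g)\ge\eta\,\|g\|_2^2 .
\]
\end{theorem}

\subsection{Expansion in powers of $\delta$}\label{expansion}

The constant $\eta$ says little about the actual size of the quadratic term, which we now compute. Fix $\gamma\in(0,\infty]$, a potential $U\in C^\infty(\T^N)$ with $F=-\nabla U$, a nonzero smooth periodic $g$ of mean zero, and an integer $J\ge2$. Let $\delta\le1$ and $n\le\delta^{-J}$. For functions, $O(\delta^j)$ will mean a bound by $\delta^j$ times a fixed polynomial in $|v|$. For random variables it will mean a bound in $L^2$, uniform in $k$. Eq.~\ref{mom} converts the first kind of bound into the second.

Write $P\varphi=({\sf O}\varphi)\circ\Phi$, where, with $x=y+\delta v/2$,
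\[
{\sf O}\varphi(y,v)=\E\,\varphi(y,cv+\sigma R),\qquad
\Phi(y,v)=\big(y+\delta v+\tfrac{\delta^2}{2}F(x),\ v+\delta F(x)\big).
\]
We work with polynomials in $v$ having smooth periodic coefficients, and treat $c\in[0,1]$ as a separate parameter. The operator ${\sf O}$ multiplies the Hermite polynomials of degree $j$ in $\sqrt\beta v$ by $c^j$. Hence $I+{\sf O}$ is invertible on polynomials of each degree, uniformly in $c$.

Taylor expansion gives $\varphi\circ\Phi\sim\sum\delta^j{\cal K}_j\varphi$ with ${\cal K}_0=I$, and $\phi\sim\sum\delta^j\phi_j$. Define $\Psi=\sum_{j=0}^J\delta^j\Psi_j$ by
\[
(I+{\sf O})\Psi_j=\phi_j-\sum_{i=1}^j{\cal K}_i{\sf O}\Psi_{j-i}.
\]
Taylor's theorem then gives $r=O(\delta^{J+1})$. With derivatives evaluated at $y$,
\[
\phi_0=g,\quad\phi_1=\tfrac12g'v,\quad\phi_2=\tfrac18g''[v,v],\quad
{\cal K}_1g=g'v,\quad{\cal K}_2g=\tfrac12g'F+\tfrac12g''[v,v].
\]
It follows that
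\[
\Psi_0=\tfrac12g,\qquad\Psi_1=0,\qquad\Psi_2=-\frac{g''[v,v]}{8(1+c^2)}+\text{a function of }y.
\]
Since $n\delta^{J+1}\le\delta$, Eq.~\ref{decomp} becomes
\begin{equation}\label{uapprox}
u_{k+1}=g(y_k)+(-1)^kA_k+O(\delta),\qquad k\le n.
\end{equation}

Functions of $y$ alone do not contribute to $D_{k+1}$, because $y_{k+1}$ is determined by $z_k$. Each $\Psi_j$ with $j\ge3$ contributes $O(\sigma\delta^j)$. Thus, with $g''$ evaluated at $y_k$ and $R=R_{k+1}$,
\[
D_{k+1}=-\frac{\sigma\delta^2}{8(1+c^2)}\Big(2c\,g''[v_k,R]+\sigma\big(g''[R,R]-{\rm tr}\,g''\big)\Big)+O(\sigma\delta^3).
\]
Using Frobenius norms for tensors, we obtain
\begin{equation}\label{Dvar}
\kappa^2\,\E|D_{k+1}|^2=\frac{(1+c)^2\delta^6}{128(1+c^2)^2}\,\E\Big[2c^2|g''(y_k)v_k|^2+\sigma^2|g''(y_k)|^2\Big]+O(\delta^7).
\end{equation}

Now square Eq.~\ref{uapprox} and sum. The cross terms $b_k=\E[g(y_k)\cdot A_k]$ satisfy $b_0=0$ and
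\[
b_{k+1}-b_k=\E\big[(g(y_{k+1})-g(y_k))\cdot A_k\big].
\]
Pairing neighbours shows that $\sum_{k<n}(-1)^kb_k$ is $O\big(n\delta(1+\E|A_n|^2)\big)$. The remainder in Eq.~\ref{uapprox} contributes an error of the same size. As $\kappa^2\E|A_n|^2=O(n\delta^6)$,
\begin{equation}\label{Hexp}
\HH_n=\frac{\kappa^2}{2}\sum_{k<n}\E|g(y_k)|^2+2\kappa^2\sum_{k<n}(n-1-k)\,\E|D_{k+1}|^2+O\big(\delta(\kappa^2n+\delta^6n^2)\big).
\end{equation}

To identify the averages, let $\tau=\delta$ if $\gamma<\infty$ and $\tau=h$ if $\gamma=\infty$. Suppose that $\delta\to0$ and $t=n\tau\to\infty$. Let $\mu$ be the average of the laws of $z_k$, $k<n$, with weights either equal or proportional to $n-1-k$. Summation by parts gives $|\mu(P\varphi-\varphi)|\le C\|\varphi\|_\infty/n$.

If $\gamma<\infty$ and $\varphi\in C_c^\infty$, then $P\varphi-\varphi=\tau{\cal L}\varphi+O(\tau^{3/2})$, where ${\cal L}$ is the Langevin generator. If $\gamma=\infty$, then $v_k$ is Gaussian and independent of $y_k$ for $k\ge1$. After averaging over $v$, the same expansion holds for smooth functions of $y$, with ${\cal L}=F\cdot\nabla+\beta^{-1}\nabla^2$.

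By Eq.~\ref{mom} the measures $\mu$ are tight and have bounded moments, so their limit points satisfy $\int{\cal L}\varphi\,{\rm d}\mu=0$ for all these $\varphi$. Such a measure is invariant for the diffusion, by Echeverr\'{\i}a's theorem \cite[Theorem 4.9.17]{EK}. It is therefore the Gibbs measure (for $\gamma=\infty$, its $y$ marginal is). Hence the averages in Eq.~\ref{Hexp} converge to canonical ones. This step did not use the bound on $n$.

For finite friction we have $c\to1$, $\sigma\to0$, $\kappa^2\sim\beta\delta/(2\gamma)$ and $\langle|g''v|^2\rangle=\beta^{-1}\langle|g''|^2\rangle$. For infinite friction we have $c=0$, $\sigma^2=1/\beta$ and $\kappa^2=\beta h/2$. Substitution in Eqs.~\ref{Dvar} and \ref{Hexp} gives the result.

\begin{theorem}\label{thmS}
Fix $\gamma$, $J$, a smooth periodic potential $U$, and a nonzero smooth periodic $g$ of mean zero. As $\delta\to0$ and $t\to\infty$ with $n\le\delta^{-J}$,
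\begin{align*}
\HH_n&=(1+o(1))\Big[\frac{\beta t}{4\gamma}\langle|g|^2\rangle+\frac{\delta^4t^2}{64\beta}\langle|g''|^2\rangle\Big]&&(0<\gamma<\infty,\ t=n\delta),\\
\HH_n&=(1+o(1))\Big[\frac{\beta t}{4}\langle|g|^2\rangle+\frac{ht^2}{16\beta}\langle|g''|^2\rangle\Big]&&(\gamma=\infty,\ t=nh).
\end{align*}
\end{theorem}

\subsection{The limit method}

The constant can be checked on a solvable example. Take Eq.~\ref{LMeq} with $N=1$, $F=0$ and $g(x)=\cos2\pi x$, and put $b=2\pi^2h/\beta$. The stationary variance of $g(x_k)$ is $\frac12$, and its covariance at lag $j\ge1$ is $\frac12e^{-b(2j-1)}$. The alternating sum of the covariances is
\[
S(g)=\tfrac12\Big(1-\frac1{\cosh b}\Big).
\]
So $\kappa^2S(g)\sim\pi^4h^3/(2\beta)$, which agrees with Theorem~\ref{thmS}.

The telescoping is closely tied to the accuracy of the method. Suppose the noise in Eq.~\ref{LMeq} is replaced by $\sqrt{2h/\beta}\,(aR_k+(1-a)R_{k+1})$. For $U=\lambda x^2/2$ on the line, with $0<h\lambda<2$, the stationary variance is then
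\[
\frac1{\beta\lambda}\cdot\frac{1-2a(1-a)h\lambda}{1-h\lambda/2}.
\]
The first order error vanishes only at $a=\frac12$, which is also the only value for which the alternating sums telescope.

\section{Reweighting with Omitted Positions}

By Eq.~\ref{shadow}, the growth of $u_k$ reflects a growing mismatch between the two momenta. If one position is unobserved, we can move it so as to cancel the mismatch. The change of noise then depends on later increments. Anticipating transformations were used for midpoint schemes in \cite{Zh}, and positive two-step densities for BAOAB appear in \cite{BR}.

Assume that $F,\tilde F\in\FF_B$ are $C^1$ and that $\delta^2B<4$, the linear stability condition for frequencies up to $\sqrt B$. By the contraction principle, $G$ and $\tilde G$ are diffeomorphisms of $\R^N$ with Lipschitz inverses. Consider a block of $L\ge2$ steps, and replace $x_{L-1}$ by the solution $x^*$ of
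\begin{equation}\label{star}
\tilde G(x^*)=G(x_{L-1})+\tfrac{\delta^2}{4}\big(u_{L-1}+g(x_L)\big)=\tilde G(x_{L-1})+\tfrac{\delta^2}{4}\big(g(x_L)-u_L\big).
\end{equation}
As $u_{L-1}$ depends only on $x_0,\ldots,x_{L-2}$, this is a bijection of paths with Jacobian $\det G'(x_{L-1})/\det\tilde G'(x^*)$. Along the new path, with force $\tilde F$,
\[
\tilde y_L=\tilde G(x^*)-\tilde y_{L-1}=y_L+\tfrac{\delta^2}{4}g(x_L),\qquad\text{so that}\qquad\tilde p_L=p_L .
\]

Put $\omega=2(x^*-x_{L-1})/(\sigma\delta)$. By Eqs.~\ref{ma} and \ref{star}, the new path is produced by the noise $R_k+\Delta_k$, where
\[
\Delta_k=-\kappa u_k\ \ (k\le L-2),\qquad\Delta_{L-1}=-\kappa u_{L-1}+\omega,\qquad\Delta_L=-\kappa g(x_L)+c\,\omega .
\]
Changing variables, we see that
\begin{equation}\label{Wstar}
\frac{\det G'(x_{L-1})}{\det\tilde G'(x^*)}\,\exp\Big(-\sum_{k=1}^L\big(\Delta_k\cdot R_k+\tfrac12|\Delta_k|^2\big)\Big)
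\end{equation}
is an exact weight for functions of $(x_1,\ldots,x_{L-2},x_L,p_L)$.

Both systems now start the next block from the same phase point, and we restart the recursion from $u=g(x_L)$. For $n$ a multiple of $L$, let $W_n^*$ be the product of the block weights, and put $\HH_n^*=-\E\log W_n^*$. By the Markov property, $W_n^*$ is exact for the retained data. By Jensen's inequality, $\HH_n^*$ bounds their relative entropy. For fixed $L$, the shifts $\Delta_k$ and the logarithms of the determinants are bounded, so $\HH_n^*=O(n)$.

Finally, take smooth data as in Section~\ref{expansion}, and let $\delta\to0$ with $L\le\delta^{-2}$. Within each block Eq.~\ref{Dvar} gives $A_k=O(\delta)$, since $\kappa^2\ge\beta\delta^2/4$. By Eqs.~\ref{uapprox} and \ref{star}, $\omega=O(\kappa\delta)$ and
\[
\Delta_{k+1}=-\kappa\big(g(y_k)+O(\delta)\big).
\]
The determinant ratio in Eq.~\ref{Wstar} equals $\det(I+\partial\Delta/\partial R)$. The matrix $\partial\Delta/\partial R$ is block lower triangular, and its only nonzero diagonal block is
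\[
{\sf M}=\frac{\partial(\Delta_{L-1},\Delta_L)}{\partial(R_{L-1},R_L)}.
\]
The derivatives of $x_{L-1},x_L$ in $R_{L-1},R_L$ are $O(\sigma\delta)$. Those of $x^*-x_{L-1}$ in $x_{L-1},x_L$ are $O(\delta^2)$. Hence ${\sf M}=O(\delta^2)$ uniformly. By Gaussian integration by parts, each block contributes to $\HH_n^*$ the amount
\[
\tfrac12\sum_k\E|\Delta_k|^2+\E\big[{\rm tr}\,{\sf M}-\log\det(I+{\sf M})\big]=\tfrac12\sum_k\E|\Delta_k|^2+O(\delta^4).
\]
Thus $\HH_n^*=\frac{\kappa^2}{2}\sum_{k<n}\E|g(y_k)|^2+O(\delta\kappa^2n)$. The averaging argument of Section~\ref{expansion} completes the proof of the following.

\begin{theorem}\label{thmO}
Let $F,\tilde F\in\FF_B$ be $C^1$, let $\delta^2B<4$, and let $n$ be a multiple of $L\ge2$. Then $W_n^*$ is an exact weight for the positions $x_k$ with $k\not\equiv-1\pmod L$, together with the momenta $p_L,p_{2L},\ldots,p_n$. The relative entropy of these data is at most $\HH_n^*\le C_Ln$.

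If $\gamma$, $U$ and $g$ are as in Theorem~\ref{thmS}, and $\delta\to0$, $t\to\infty$ with $2\le L\le\delta^{-2}$, then
\[
\HH_n^*=(1+o(1))\,\tfrac12\kappa^2n\,\langle|g|^2\rangle
\]
with no upper restriction on $n$. This is the linear term of Theorem~\ref{thmS}.
\end{theorem}

\section{Recovery of the Force}

We return to fixed, known $\delta,\gamma,\beta$ and to the complete record $x_0,\ldots,x_n$, and regard $F$ as unknown.

\subsection{Finitely many parameters}

Let $F_\theta=\sum_{i=1}^d\theta_ig_i$, where the $g_i$ are linearly independent periodic Lipschitz fields of mean zero. Fix the true value $\theta$. Let ${\sf U}_k$ and ${\sf A}_k$ be the $N\times d$ matrices whose columns are the $u_k$ and $A_k$ of Section 3.2 for the fields $g_i$. By Theorem~\ref{thmW}, the log-likelihood ratio of $\theta+a$ to $\theta$ is
\begin{equation}\label{llr}
\kappa\,a^T\sum_{k=1}^n{\sf U}_k^TR_k-\frac{\kappa^2}{2}a^T{\sf I}_na,\qquad{\sf I}_n=\sum_{k=1}^n{\sf U}_k^T{\sf U}_k .
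\end{equation}
The first sum has second moment $O(n^2)$.

The increments of ${\sf A}_k$ have bounded fourth moments. The time averages of their conditional covariances converge in probability, by Eqs.~\ref{mom} and \ref{mix}. Under these conditions the martingale functional central limit theorem \cite[Theorem 7.1.4]{EK} shows that $n^{-1/2}{\sf A}_{\lfloor ns\rfloor}$ converges in law to a matrix Brownian motion ${\sf B}(s)$. By Eq.~\ref{decomp},
\[
n^{-2}{\sf I}_n\ \Rightarrow\ \int_0^1{\sf B}(s)^T{\sf B}(s)\,{\rm d}s .
\]
Almost surely, for all $a\ne0$ at once, ${\sf B}a$ has quadratic variation $4S(\sum a_ig_i)$ on $[0,1]$, and this is positive by Theorem~\ref{thmQ}. The limit is therefore positive definite.

Consequently the maximizer of Eq.~\ref{llr} is of order $1/n$ in probability, and Eq.~\ref{llr} tends to $-\infty$ in probability if $n|a|\to\infty$. In the other direction, Pinsker's inequality and Theorem~\ref{thmQ} bound the total variation distance by $Cn|a|$ for small $a$.

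\begin{theorem}\label{thmP}
In this linear family the maximum likelihood estimator $\hat\theta_n$ is uniquely defined with probability tending to one, and $n(\hat\theta_n-\theta)$ is tight. The total variation distance between the path laws for $\theta$ and $\theta+a_n$ tends to $0$ if $n|a_n|\to0$, and to $1$ if $n|a_n|\to\infty$.
\end{theorem}

\subsection{Nonparametric classes}

Let $\FF\subset\FF_B$. Suppose that, for some $\alpha,K>0$ and all small $\varepsilon$,
\begin{itemize}
\item[(a)] $\FF$ contains an $\varepsilon$-net in the supremum norm with at most $\exp(K\varepsilon^{-\alpha})$ elements;
\item[(b)] $\FF$ contains an $\varepsilon$-separated set in $L^1$ with at least $\exp(K^{-1}\varepsilon^{-\alpha})$ elements.
\end{itemize}
The H\"older class $\{-\nabla U:\|U\|_{C^{s+1}(\T^N)}\le1\}$ with $s\ge1$ satisfies both with $\alpha=N/s$. Property (a) is the classical bound of \cite{KT}. For (b), divide the torus into $j^N$ cubes, and in each place or omit a rescaled bump whose height is a small multiple of $j^{-s-1}$. The Varshamov-Gilbert lemma \cite{Ts} supplies $2^{j^N/8}$ patterns that differ pairwise in at least an eighth of the cubes. Their forces are separated in $L^1$ by a multiple of $j^{-s}$.

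\paragraph{An estimator.}
We filter the data near the frequency at which the noise vanishes. Let $\ell$ be a multiple of four, and cut the trajectory into $m=\lfloor n/(3\ell)\rfloor$ blocks of length $3\ell$. For a candidate force $f$ and $0\le b<m$, define
\[
T_b(f)=\sum_{j=1}^{3\ell-1}(-1)^jw_j\big(e_{3\ell b+j}-2\kappa f(x_{3\ell b+j})\big),\qquad w_j=\min(j/\ell,\,1,\,3-j/\ell).
\]
By Eq.~\ref{ma},
\begin{equation}\label{filter}
T_b(f)=2\kappa\sum_{j=1}^{3\ell-1}(-1)^jw_j(F-f)(x_{3\ell b+j})+\sum_{j=1}^{3\ell}(-1)^j(w_j-w_{j-1})R_{3\ell b+j}.
\end{equation}
The last sum has second moment only $2N/\ell$. Say that $f$ {\em fits} block $b$ if $|T_b(f)|\le K_0/\sqrt\ell$. Our estimator $\hat F$ is an element of a $(1/\ell)$-net from (a) that fits the most blocks. We analyse it by a small-ball argument, in the spirit of \cite{Me}.

\begin{lemma}\label{small}
Given $K_0$ and $V_0$, there is $M$ with the following property. Let $F,f\in\FF_B$ with $\|F-f\|_1\ge M/\ell$. If a block begins with $|v|\le V_0$, then the conditional probability, given the past, that $f$ fits it is at most $1/16$.
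\end{lemma}

\begin{proof}
By the Markov property, take $b=0$. Let $\psi$ be a component of $F-f$ with $\ell\|\psi\|_1\ge M/N$, and put $Y=\sum_j(-1)^jw_j\psi(x_j)$. Chebyshev's inequality bounds the noise in Eq.~\ref{filter} by $C/\sqrt\ell$ outside an event of probability $1/64$. It therefore suffices to prove $\PP(|Y|\le\lambda)\le3/64$, where $\lambda=K_1/\sqrt\ell$ and $K_1$ is a constant independent of $M$.

Condition on all $z_j$ with $j\le\ell$, $j\ge2\ell$ or $4\mid j$. Then $Y$ is a constant plus the sum of the independent variables
\[
\xi_i=\sum_{j=1}^4(-1)^j\psi(x_{4i+j}),\qquad\ell/4\le i<\ell/2 .
\]
Let $\xi_i'$ be conditionally independent copies, so that $|\xi_i-\xi_i'|\le B_1:=16B$. Let $X_i\in[0,1]$ be the conditional mean of $|\xi_i-\xi_i'|/B_1$. It is a function of $(z_{4i},z_{4i+4})$.

Esseen's inequality \cite{Es} states that, for independent real variables $\xi_i$ with independent copies $\xi_i'$,
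\[
\sup_a\PP\Big(\Big|\sum\xi_i-a\Big|\le\lambda\Big)\le C_0\Big(\sum\E\min\big(1,(\xi_i-\xi_i')^2/\lambda^2\big)\Big)^{-1/2},
\]
with $C_0$ absolute. For $0\le a\le B_1$ we have $\min(1,a^2/\lambda^2)\ge a/B_1-\lambda^2/(4B_1^2)$. Under our conditioning, the sum on the right is therefore at least $\sum X_i-K_1^2/(16B_1^2)$.

Put $\bar X_i=\E[X_i\mid z_0,\ldots,z_{4i}]$. By Eq.~\ref{mom} and Markov's inequality, we can choose $V$, depending on $V_0$, so that with probability at least $63/64$ at least half of our indices have $|v_{4i}|\le V$. For these indices, Jensen's inequality and Lemma~\ref{four} give $\bar X_i\ge\eta_V^4\|\psi\|_1/(4B_1)$. Since $e^{-a}\le1-a/2$ on $[0,1]$, successive conditioning gives $\E\exp\sum(\bar X_i/2-X_i)\le1$. So, with probability at least $62/64$,
\[
\sum X_i\ge\tfrac12\sum\bar X_i-\log64\ge\frac{\eta_V^4M}{64B_1N}-\log64 .
\]
For large $M$, Esseen's bound is at most $1/64$ on this event.
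\end{proof}

Fix a failure probability $\zeta>0$, and let $f_0$ be a net point with $\|F-f_0\|_\infty\le1/\ell$. The taper $w$ is the average of the indicator functions of the intervals $[i,3\ell-i]$, $1\le i\le\ell$. Eqs.~\ref{altsum} and \ref{filter} therefore give $\E|T_b(f_0)|^2\le C/\ell$. By Markov's inequality we can choose $K_0$ and $V_0$ so that, with probability at least $1-\zeta/2$, the point $f_0$ fits at least $3m/4$ blocks and at most $m/4$ blocks begin with $|v|>V_0$. On this event $\hat F$ fits at least $m/2$ blocks that begin with $|v|\le V_0$.

By Lemma~\ref{small}, a given $f$ with $\|F-f\|_1\ge M/\ell$ does this with probability at most $2^m16^{-m/2}=2^{-m}$. Hence
\[
\PP\big(\|\hat F-F\|_1\ge M/\ell\big)\le\zeta/2+2^{-m}\exp(K\ell^\alpha).
\]
The last term tends to zero if $\ell$ is asymptotic to a small enough multiple of $n^{1/(1+\alpha)}$.

\paragraph{A lower bound.}
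We use the mixture argument of Yang and Barron \cite{YB}. The bound in Theorem~\ref{thmQ} is too large for this purpose, so we compare with laws for which the telescoping is slightly damped. For $0<\varepsilon<1$, let $\mathbb{Q}_f$ be the law of the positions under which
\[
\hat R_1=e_0-\kappa f(x_0),\qquad\hat R_{k+1}=e_k-2\kappa f(x_k)-(1-\varepsilon)\hat R_k
\]
are independent and standard normal. Put $g=F-f$, and suppose $\|g\|_\infty\le\varepsilon$. Under $\PP_n^F$,
\[
\hat R_{k+1}-R_{k+1}=(\varepsilon-1)^k\kappa g(x_0)+\sum_{j=1}^k(\varepsilon-1)^{k-j}\big(\varepsilon R_j+2\kappa g(x_j)\big).
\]
The terms in $R_j$ have total variance at most $N\varepsilon$. The terms in $g(x_j)$ form an average of alternating sums whose lengths are geometric with mean $1/\varepsilon$, truncated at $k$. By Eq.~\ref{altsum}, their second moment is at most $C\varepsilon$. As in Theorem~\ref{thmW}, it follows that
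\[
{\rm KL}(\PP_n^F\|\mathbb{Q}_f)=\tfrac12\sum_{k=1}^n\E|\hat R_k-R_k|^2\le Cn\varepsilon .
\]

Take $\varepsilon=\varepsilon_n:=n^{-1/(1+\alpha)}$, and let $\mathbb{Q}$ be the uniform mixture of the $\mathbb{Q}_f$ over an $\varepsilon$-net. For every $F\in\FF$,
\[
{\rm KL}(\PP_n^F\|\mathbb{Q})\le K\varepsilon_n^{-\alpha}+Cn\varepsilon_n=(K+C)\varepsilon_n^{-\alpha}.
\]
Fano's inequality states that if ${\cal N}$ laws all have relative entropy at most $I$ with respect to one measure, then any rule for choosing among them has average error probability at least $1-(I+\log2)/\log{\cal N}$. Apply it to an $a\varepsilon_n$-separated set from (b). For a small constant $a$, the error probability is at least $\frac12$. We have proved the following.

\begin{theorem}\label{thmN}
Fix $\delta>0$ and $\gamma\in(0,\infty]$, and let $\FF\subset\FF_B$ satisfy (a) and (b). For each $\zeta>0$ there is a constant $C_\zeta$ such that, for large $n$, the estimator above satisfies
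\[
\sup_{F\in\FF}\PP_n^F\big(\|\hat F-F\|_1\ge C_\zeta\, n^{-1/(1+\alpha)}\big)\le\zeta .
\]
There is also $a>0$ such that, for large $n$, every estimator satisfies
\[
\sup_{F\in\FF}\PP_n^F\big(\|\hat F-F\|_1\ge a\,n^{-1/(1+\alpha)}\big)\ge\tfrac12 .
\]
For periodic potentials in the unit ball of $C^{s+1}$, $s\ge1$, the minimax rate for the force is thus $n^{-s/(s+N)}$.
\end{theorem}

For Euler-Maruyama, the relative entropy between the path laws of $F$ and $f$ is at most $Cn\|F-f\|_\infty^2$. The same mixture argument then shows that no estimator improves on $n^{-1/(2+\alpha)}$, which is $n^{-s/(2s+N)}$ in the H\"older case.

\section{Conclusions}

BAOAB trajectories can be reweighted exactly, at the cost of storing one extra vector and evaluating the perturbing force. In a periodic box the relative entropy grows quadratically in time. For smooth potentials and small steps, the quadratic term matters only after a time of order $\delta^{-4}$ at finite friction, or $h^{-1}$ for the limit method. Below the stability threshold it can be removed by omitting one position per block, which costs one nonlinear solve and two determinants per block.

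The results also bear on the use of simulated data. A complete BAOAB trajectory determines the force at rates that Euler-Maruyama data cannot provide, so a likelihood method tested on such data may benefit from a property of the integrator. We have not treated rounding error, singular or unbounded potentials, or constraints, and we report no simulations.

\section*{Appendix: The Weighted Integrator}

Start with $u_0=g(x_0)$ and $W_0=1$. The constants $c,\sigma,\kappa$ are those of Section 2.1, and $c=0$ gives the limit method.

\medskip
\noindent{\bf BAOAB step}
\begin{flalign*}
p_{k+1/2}&=p_k+\delta F(x_k)/2;&\\
y_{k+1}&=x_k+\delta p_{k+1/2}/2;&\\
v_{k+1}&=c\,p_{k+1/2}+\sigma R_{k+1};&\\
x_{k+1}&=y_{k+1}+\delta v_{k+1}/2;&\\
p_{k+1}&=v_{k+1}+\delta F(x_{k+1})/2.&
\end{flalign*}

\noindent{\bf Weight and momentum for the force $F+g$}
\begin{flalign*}
u_{k+1}&=2g(x_k)-u_k;&\\
\log W_{k+1}&=\log W_k+\kappa\,u_{k+1}\cdot R_{k+1}-\kappa^2|u_{k+1}|^2/2;&\\
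\tilde p_{k+1}&=p_{k+1}+\delta\,(g(x_{k+1})-u_{k+1})/2.&
\end{flalign*}

\begin{thebibliography}{99}

\bibitem{LM} Leimkuhler, B. and Matthews, C. (2013) Rational construction of stochastic numerical methods for molecular sampling. {\em Appl. Math. Res. Express} {\bf 2013}: 34--56. arXiv:1203.5428.

\bibitem{LMT} Leimkuhler, B., Matthews, C. and Tretyakov, M.V. (2014) On the long-time integration of stochastic gradient systems. {\em Proc. R. Soc. A} {\bf 470}: 20140120.

\bibitem{Vi} Vilmart, G. (2015) Postprocessed integrators for the high order integration of ergodic SDEs. {\em SIAM J. Sci. Comput.} {\bf 37}: A201--A220.

\bibitem{LMS} Leimkuhler, B., Matthews, C. and Stoltz, G. (2016) The computation of averages from equilibrium and nonequilibrium Langevin molecular dynamics. {\em IMA J. Numer. Anal.} {\bf 36}: 13--79.

\bibitem{KGK} Kieninger, S., Ghysbrecht, S. and Keller, B.G. (2023) Girsanov reweighting for simulations of underdamped Langevin dynamics. Theory. arXiv:2303.14696.

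\bibitem{Mo} Moracchini, L., Pigeon, T., Menz, M., Faney, T., Swinburne, T.D. and Marinica, M.-C. (2026) Girsanov reweighting for uncertainty propagation in rare-event kinetics. arXiv:2607.13757.

\bibitem{Ad} Adenstedt, R.K. (1974) On large-sample estimation for the mean of a stationary random sequence. {\em Ann. Statist.} {\bf 2}: 1095--1107.

\bibitem{CDS} Chen, M., Davis, R.A. and Song, L. (2011) Inference for regression models with errors from a non-invertible MA(1) process. {\em J. Forecasting} {\bf 30}: 6--30.

\bibitem{FB} Feng, Y. and Beran, J. (2007) Optimal convergence rates in nonparametric regression with fractional time series errors. Preprint, University of Konstanz.

\bibitem{St} Stock, J.H. (1987) Asymptotic properties of least squares estimators of cointegrating vectors. {\em Econometrica} {\bf 55}: 1035--1056.

\bibitem{GJF} Gr{\o}nbech-Jensen, N. and Farago, O. (2013) A simple and effective Verlet-type algorithm for simulating Langevin dynamics. {\em Mol. Phys.} {\bf 111}: 983--991.

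\bibitem{HM} Hairer, M. and Mattingly, J.C. (2011) Yet another look at Harris' ergodic theorem for Markov chains. In {\em Seminar on Stochastic Analysis, Random Fields and Applications VI}, pp. 109--117. Birkh\"auser.

\bibitem{GL} Gordin, M.I. and Lif\v{s}ic, B.A. (1978) The central limit theorem for stationary Markov processes. {\em Soviet Math. Dokl.} {\bf 19}: 392--394.

\bibitem{EK} Ethier, S.N. and Kurtz, T.G. (1986) {\em Markov Processes: Characterization and Convergence}. Wiley.

\bibitem{Zh} Zhang, M.S. (2025) Analysis of Langevin midpoint methods using an anticipative Girsanov theorem. arXiv:2507.12791.

\bibitem{BR} Bou-Rabee, N. (2026) Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics. arXiv:2608.25279.

\bibitem{KT} Kolmogorov, A.N. and Tikhomirov, V.M. (1961) $\varepsilon$-entropy and $\varepsilon$-capacity of sets in functional spaces. {\em Amer. Math. Soc. Transl. (2)} {\bf 17}: 277--364.

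\bibitem{Ts} Tsybakov, A.B. (2009) {\em Introduction to Nonparametric Estimation}. Springer.

\bibitem{Me} Mendelson, S. (2015) Learning without concentration. {\em J. ACM} {\bf 62}: 21.

\bibitem{Es} Esseen, C.G. (1968) On the concentration function of a sum of independent random variables. {\em Z. Wahrsch. Verw. Gebiete} {\bf 9}: 290--308.

\bibitem{YB} Yang, Y. and Barron, A. (1999) Information-theoretic determination of minimax rates of convergence. {\em Ann. Statist.} {\bf 27}: 1564--1599.

\end{thebibliography}
\end{document}
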